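# A Short Convergence Proof for Delay-Tolerant Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

OLCO₃ is a distributed training method that combines local steps, stale averaging, compression and momentum. Its convergence guarantee was originally established as four theorems resting on fifteen lemmas. We give one self-contained proof with three short lemmas. Momentum is treated as error feedback, so the momentum vector and the compression errors obey the same lemma. Telescoping then gives an exact formula for the gap between a worker and a plain SGD trajectory, and the triangle inequality bounds this gap by induction. All four theorems follow on their full learning-rate ranges, with no constant increased. One of them is printed with a factor $L^2$ missing, and we show by example that this factor must be restored.

## 1 Introduction

Distributed SGD can spend less time on communication by synchronizing rarely, by compressing messages, or by computing while messages are in transit. The paper *Delay-Tolerant Local SGD for Efficient Distributed Training*, cited below as [DT], combines all three in a method called OLCO₃. Its main result bounds the average squared gradient norm on smooth non-convex problems and yields the rate $\mathcal O(1/\sqrt{KT})$ for $K$ workers and $T$ iterations. The result has four cases: two-way compression (TC) or vector quantization (VQ), each with or without momentum.

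The original proof takes eighty numbered displays, and its length is not only due to repetition. Theorem 4 of [DT] alone uses six lemmas and parts of the proofs of four more. It introduces one auxiliary sequence for compression and a second for momentum, and verifies a recursion for each. It then unrolls the algorithm again to estimate the drift of the workers, and solves the resulting inequality by summing over time.

Table 1: The steps of the two proofs.

| Step | In [DT] | Here |
|---|---|---|
| Size of momentum and compression errors | Lemmas 4, 6, 7, 9–11, 13, 14 | One induction (Lemma 1) |
| Relation to SGD | Lemmas 1–3 and a second auxiliary sequence | One identity (Lemma 2) |
| Drift of the workers | Lemmas 5, 8, 12, 15 | One induction on that identity (Lemma 3) |
| Descent | At the auxiliary point, then transferred to the averaged model | One completed square |

This paper makes the following contributions:

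- We remove the separate analysis of momentum. It enters as one more residual, and no sum weighted by powers of the momentum constant appears.
- We use a single reference sequence and estimate norms in place of their squares. The drift bound then needs no Young-inequality parameters and no summation over time, and it holds at every iteration.
- We obtain one inequality that implies the four bounds of [DT] term by term, once the misprint in its Theorem 2 is corrected.

## 2 Backgrounds & Related Works

**SGD and Perturbed Iterates.** The objective is $f=\frac1K\sum_{k=1}^K f_k$ on $\mathbb R^d$, and worker $k$ draws stochastic gradients $\nabla F_k(x;\xi)$ of $f_k$. Like [DT], we compare the workers with a virtual sequence, following Mania et al. (2017) and Stich et al. (2018). Stich & Karimireddy (2020) apply this method to delay, compression and local steps one at a time, and we borrow their separation of noise from bias. Nadiradze et al. (2021) identify a uniform mean-square bound on the gap to the virtual sequence as a sufficient condition for convergence. Our Lemma 3 is a bound of that type.

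**Compression and Momentum.** Error feedback stores what a compressor discards and adds it to a later message. Karimireddy et al. (2019) bound the stored error, Zheng et al. (2019) treat two-way compression, and Basu et al. (2019) add local steps. The residual bound implied by our Lemma 1 appears in Xu et al. (2021), where it comes from optimizing Young's inequality. Our view of momentum as error feedback is a rereading of the classical heavy-ball change of variables (Ghadimi et al., 2015; Yang et al., 2016). Yu et al. (2019) use that change of variables for Local SGD, and our descent step and treatment of heterogeneity are close to theirs.

**Delayed Averaging.** Zhu et al. (2021) describe an uncompressed local model as old averaged gradients plus recent local ones. Lemma 2 is this description with the residuals included. Lu et al. (2025) analyze delay with compression through nested virtual sequences. Maziane et al. (2026) combine local steps, overlap and random sparsification for homogeneous data. These works concern other algorithms, and we know of no proof of the OLCO₃ bounds besides the original one. No result from any of the cited papers is assumed below.

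**Challenges.** Bounding every stochastic gradient by its second moment gives convergence quickly, but with a weaker theorem. In [DT], local steps and staleness multiply the variance only by the first power of the delay. The gradient bound is needed only for compression and momentum, and the compression term of TC does not depend on the staleness. A full proof has to preserve these features.

## 3 The Proposed Framework: OLCO₃ as a Chain of Buffers

Let $|\cdot|$ be the Euclidean norm. We collect the workers' variables in tuples $w=(w^{(1)},\dots,w^{(K)})$ of random vectors and identify a single vector with a constant tuple. Put

$$\bar w=\frac1K\sum_k w^{(k)},\qquad Pw=w-\bar w,\qquad \|w\|^2=\frac1K\sum_k\mathbb E|w^{(k)}|^2 .$$

Then $\|\cdot\|$ satisfies the triangle inequality, and

$$\|w\|^2=\|\bar w\|^2+\|Pw\|^2. \tag{1}$$

In particular, neither averaging nor $P$ increases the norm.

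### 3.1 The Algorithm

Algorithm 1 restates OLCO₃ in the setting of the theorems of [DT], where the learning rate is constant and the momentum is maintained. We index communicated quantities by rounds, so our $e_n$ is $\mathbf e_{np}^{(k)}$ there. A hat marks a server variable. The compressor $\mathcal C$ acts on each entry of a tuple.

**Algorithm 1** OLCO₃ with period $p\ge1$, staleness $s\ge0$, learning rate $\eta>0$ and momentum $0\le\mu<1$.

All workers and the global model $y_0$ start at $x_0$. The variables $m,u,\Delta,e,\hat\Delta,\hat e$ vanish at indices $\le0$, and $g$ vanishes at negative indices. Set $\ell=1$ for TC and $\ell=s+1$ for VQ. For $t=0,1,\dots$:

1. Compute $g_t^{(k)}=\nabla F_k(x_t^{(k)};\xi_t^{(k)})$, $\;m_{t+1}=\mu m_t+g_t$ and $x_{t+1}=x_t-\eta m_{t+1}$.
2. If $t+1=np$ for an integer $n$, set
$$u_n=\eta\sum_{j=np-p+1}^{np}m_j,\qquad \Delta_n=u_n+e_{n-\ell},\qquad e_n=\Delta_n-\mathcal C(\Delta_n),$$
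and overwrite $x_{np}$ as follows.
   - **TC:** set $\hat\Delta_n=\overline{\mathcal C(\Delta_n)}+\hat e_{n-1}$ and $\hat e_n=\hat\Delta_n-\mathcal C(\hat\Delta_n)$, then
$$y_n=y_{n-1}-\mathcal C(\hat\Delta_{n-s}),\qquad x_{np}\leftarrow y_n-\sum_{i=n-s+1}^n\mathcal C(\Delta_i).$$
   - **VQ:** set
$$y_n=y_{n-1}-\overline{\mathcal C(\Delta_{n-s})},\qquad x_{np}\leftarrow y_n-\sum_{i=n-s+1}^n\Delta_i .$$

Throughout, with $\delta$ the compression quality of Assumption 5 below,

$$\gamma=\frac{\eta}{1-\mu},\qquad \tau=(s+1)p,\qquad q=\sqrt{1-\delta}.$$

### 3.2 Three Buffers and One Identity

**Motivation.** A gradient passes through up to three stages, each of which forwards part of its content and keeps the rest for later. We call such a stage a *buffer*. A buffer with retention $\theta\in[0,1)$ and lag $\ell\ge1$ has inputs $a_n$, contents $c_n$ and residuals $b_n$, all zero for $n\le0$, such that

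$$c_n=a_n+b_{n-\ell},\qquad \|b_n\|\le\theta\|c_n\|.$$

Its outputs are $c_n-b_n$.

**Lemma 1.** *Every buffer has the following properties.*

*(i)* $\sum_{i\le n}(c_i-b_i)=\sum_{i\le n}a_i-\sum_{i=n-\ell+1}^n b_i$.

*(ii) If $\|a_n\|\le A$ for all $n$, then $\|c_n\|\le A/(1-\theta)$ for all $n$.*

Table 2 lists the buffers of Algorithm 1. Its first row says that momentum is error feedback for the "compressor" $w\mapsto(1-\mu)w$.

Table 2: The buffers of OLCO₃.

| Buffer | Input | Content | Residual | Output | Retention | Lag |
|---|---|---|---|---|---|---|
| Momentum | $\gamma g_{t-1}$ | $\gamma m_t$ | $\gamma\mu m_t$ | $\eta m_t$ | $\mu$ | $1$ |
| Worker | $u_n$ | $\Delta_n$ | $e_n$ | $\mathcal C(\Delta_n)$ | $q$ | $\ell$ |
| Server (TC) | $\overline{\mathcal C(\Delta_n)}$ | $\hat\Delta_n$ | $\hat e_n$ | $\mathcal C(\hat\Delta_n)$ | $q$ | $1$ |

**Comparison with SGD.** Our only reference sequence applies the averaged gradients with no delay, compression or momentum:

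$$z_0=x_0,\qquad z_{t+1}=z_t-\gamma\bar g_t .$$

A worker differs from it by the recent gradients that have not yet been averaged, plus a few residuals.

**Lemma 2.** *Let $n=\lfloor t/p\rfloor$ and $r=(n-s)p$, so that $0\le t-r<\tau$. Then*

$$x_t-z_t=-\gamma\sum_{j=r}^{t-1}Pg_j+\gamma\mu\,(m_t-Pm_r)+\varepsilon_n, \tag{2}$$

*where*

$$\varepsilon_n=e_n-Pe_{n-s}+\hat e_{n-s}\quad\text{(TC)},\qquad \varepsilon_n=\bar e_{n-s}-\sum_{i=n-2s}^{n-s-1}Pe_i\quad\text{(VQ)}.$$

## 4 Theoretical Results

Lemmas 1 and 2 are proved in Appendix A, Theorem 1 in Appendix B, the corollaries in Appendix C, and Proposition 1 in Appendix D.

The assumptions are those of [DT]. As in its proofs, each sample $\xi_t^{(k)}$ is independent of the past and of the other workers' samples. We write $f_*=\inf f>-\infty$. The following hold for all $k$ and all $x,x'\in\mathbb R^d$.

**Assumption 1.** *(Smoothness)* $|\nabla f_k(x)-\nabla f_k(x')|\le L|x-x'|$. The same then holds for $f$.

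**Assumption 2.** *(Noise)* $\mathbb E\nabla F_k(x;\xi)=\nabla f_k(x)$ and $\mathbb E|\nabla F_k(x;\xi)-\nabla f_k(x)|^2\le\sigma^2$.

**Assumption 3.** *(Heterogeneity)* $|\nabla f_k(x)-\nabla f(x)|\le\kappa$.

**Assumption 4.** *(Gradient bound)* $|\nabla f(x)|\le G$.

**Assumption 5.** *(Compression)* $|\mathcal C(x)-x|^2\le(1-\delta)|x|^2$, where $0<\delta\le1$.

Set

$$\Phi_T=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar x_t)|^2,\qquad M^2=\sigma^2+\kappa^2+G^2,\qquad 
\Lambda=\begin{cases}12qp/\delta^2&\text{(TC)},\\ 2q\tau/\delta&\text{(VQ)}.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–5, for either variant and any $0\le\mu<1$, if $\gamma\le\frac1{6L\tau}$, then*

$$\Phi_T\le\frac{2(f(x_0)-f_*)}{\gamma T}+\frac{\gamma L\sigma^2}{K}
+\gamma^2L^2\left[12\tau\sigma^2+36\tau^2\kappa^2+\Big(\frac{54\mu^2}{(1-\mu)^2}+27\Lambda^2\Big)M^2\right]. \tag{3}$$

Take $\gamma=\Theta(\sqrt{K/T})$, subject to the learning-rate condition. Then (3) is $\mathcal O(1/\sqrt{KT})$ whenever $\tau=\mathcal O(T^{1/4}K^{-3/4})$. For TC with $\kappa=0$, it suffices that $p=\mathcal O(T^{1/4}K^{-3/4})$ and $\tau=\mathcal O(T^{1/2}K^{-3/2})$. These are the regimes found in [DT].

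Once multiplied out, the four bounds of [DT] have the form

$$\Phi_T\le\frac{6(f(x_0)-f_*)}{\gamma T}+\frac{9\gamma L\sigma^2}{K}+\gamma^2L^2H. \tag{4}$$

We list the values of $H$ below, using $\omega=\frac{1-\delta}{\delta^2}$ and $h=\omega\big(1+\frac{4(2-\delta)}{\delta^2}\big)$.

### 4.1 SGD

**Corollary 1** (Theorems 1 and 2 of [DT]). *Under Assumptions 1–5, if $\mu=0$ and $\eta\le\min\{\frac1{6L\tau},\frac1{9L}\}$, then (4) holds with $\gamma=\eta$ and*

$$\begin{aligned}
H_{\rm VQ}&=12\tau\sigma^2+36\tau^2\kappa^2+\omega\tau^2(168\sigma^2+180\kappa^2+168G^2),\\
H_{\rm TC}&=12\tau\sigma^2+36\tau^2\kappa^2+960hp^2M^2 .
\end{aligned}$$

Theorem 2 of [DT] is printed with $\eta^2H_{\rm TC}$ in place of $\eta^2L^2H_{\rm TC}$. The factor $L^2$ appears in the other three theorems and is dropped partway through Eq. (58) there. For $L\le1$, Corollary 1 implies the printed inequality as well. In general the correction is necessary.

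**Proposition 1.** *The TC bound of Corollary 1 is false if the factor $L^2$ is deleted.*

### 4.2 Momentum SGD

**Corollary 2** (Theorems 3 and 4 of [DT]). *Under Assumptions 1–5, if $\eta\le\min\{\frac{1-\mu}{\sqrt{72}L\tau},\frac{1-\mu}{9L}\}$, then (4) holds with*

$$\begin{aligned}
H_{\rm VQ}&=16\tau\sigma^2+48\tau^2\kappa^2+\Big(\frac{60}{(1-\mu)^2}+240\,\omega\tau^2\Big)M^2,\\
H_{\rm TC}&=12\tau\sigma^2+36\tau^2\kappa^2+\Big(\frac{54}{(1-\mu)^2}+1008\,hp^2\Big)M^2 .
\end{aligned}$$

## 5 Conclusion

The convergence of OLCO₃ comes down to identity (2). Local steps and staleness contribute a window of fewer than $\tau$ centered gradients, while momentum and compression contribute residuals that do not accumulate. One induction and one descent step turn this into a bound that covers all four cases of [DT].

## References

[DT] *Delay-Tolerant Local SGD for Efficient Distributed Training.* Manuscript.

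D. Basu, D. Data, C. Karakus, S. Diggavi. Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations. NeurIPS, 2019.

E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

R. Lu, C. Li, J. Jiang, X. Wei, Z. Wang. Taming latency and bandwidth: A theoretical framework and adaptive algorithm for communication-constrained training. arXiv:2507.17346, 2025.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

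G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, D. Alistarh. Elastic consistency: A practical consistency model for distributed stochastic gradient descent. AAAI, 2021.

S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. JMLR 21, 2020.

A. Xu, Z. Huo, H. Huang. Step-ahead error feedback for distributed training with compressed gradient. AAAI, 2021.

T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.

S. Zheng, Z. Huang, J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. NeurIPS, 2019.

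L. Zhu, H. Lin, Y. Lu, Y. Lin, S. Han. Delayed gradient averaging: Tolerate the communication latency for federated learning. NeurIPS, 2021.

## A Basic Lemmas

*Proof of Lemma 1.* For (i), sum $c_i-b_i=a_i+b_{i-\ell}-b_i$ over $i\le n$. For (ii), induction gives

$$\|c_n\|\le A+\theta\|c_{n-\ell}\|\le A+\frac{\theta A}{1-\theta}=\frac A{1-\theta}.\qquad\square$$

*Proof of Lemma 2.* Let $U_t=\eta\sum_{j\le t}m_j$ and $W_n=\sum_{i\le n}\mathcal C(\Delta_i)$ be the total outputs of the first two buffers, and let $E_n=\sum_{i=n-\ell+1}^ne_i$. By Lemma 1(i),

$$U_t=\gamma\sum_{j<t}g_j-\gamma\mu m_t,\qquad W_n=U_{np}-E_n. \tag{5}$$

For VQ we have $y_n=x_0-\bar W_{n-s}$. For TC, Lemma 1(i) at the server gives $y_n=x_0-\bar W_{n-s}+\hat e_{n-s}$. In both variants, therefore,

$$x_{np}=x_0-\bar W_{n-s}-(W_n-W_{n-s})+\rho_n=x_0-W_n+PW_{n-s}+\rho_n,$$

with $\rho_n=\hat e_{n-s}$ for TC and $\rho_n=-\sum_{i=n-s+1}^ne_i$ for VQ. Since $x_t=x_{np}-(U_t-U_{np})$, the second formula in (5) yields

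$$x_t=x_0-U_t+PU_r+\big(E_n-PE_{n-s}+\rho_n\big).$$

For TC, $E_n=e_n$ and the bracket is $\varepsilon_n$. For VQ, the bracket is $e_{n-s}-\sum_{i=n-2s}^{n-s}Pe_i=\varepsilon_n$. Insert the first formula in (5) and subtract $z_t=x_0-\gamma\sum_{j<t}\bar g_j$ to obtain (2). $\square$

## B Proof of Theorem 1

For $t\ge0$, write $g_t=v_t+\zeta_t$ with $v_t^{(k)}=\nabla f_k(x_t^{(k)})$. Given the past, the noises $\zeta_t^{(k)}$ are independent and centered, with second moments at most $\sigma^2$. In particular, noises from different iterations are orthogonal. Put

$$B=\sqrt2\,M,\qquad R=\sqrt\tau\,\sigma+\tau\kappa+\Big(\frac{2\mu}{1-\mu}+\Lambda\Big)B .$$

**Lemma 3.** *Under the hypotheses of Theorem 1, $\|x_t-z_t\|\le\frac65\gamma R$ for all $t\ge0$.*

*Proof.* We first bound the residuals in (2). Assumptions 2–4 give $\|g_t\|^2\le\sigma^2+(\kappa+G)^2\le B^2$. Apply Lemma 1(ii) to the rows of Table 2 in order, using $1-q\ge\delta/2$ and $\|\mathcal C(\Delta_n)\|\le2\|\Delta_n\|$:

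$$\|m_t\|\le\frac B{1-\mu},\qquad \|u_n\|\le p\gamma B,\qquad \|\Delta_n\|\le\frac{2p\gamma B}{\delta},\qquad \|\hat\Delta_n\|\le\frac{8p\gamma B}{\delta^2}.$$

The norms of $e_n$ and $\hat e_n$ are at most $q$ times the last two bounds, respectively. For VQ, $\varepsilon_n$ consists of $s+1$ worker residuals. For TC, it consists of two worker residuals and one server residual, and $4/\delta+8/\delta^2\le12/\delta^2$. In both cases,

$$\|\gamma\mu(m_t-Pm_r)+\varepsilon_n\|\le\gamma\Big(\frac{2\mu}{1-\mu}+\Lambda\Big)B. \tag{6}$$

Next consider the sum in (2), which has at most $\tau$ terms with $j\ge0$. By orthogonality, its noise part $P\sum_j\zeta_j$ has norm at most $\sqrt\tau\,\sigma$. Since $P$ annihilates constant tuples, Assumptions 1 and 3 give

$$\|Pv_j\|\le\|v_j-\nabla f(z_j)\|\le\kappa+L\|x_j-z_j\|.$$

Combining these bounds with (2), (6) and $\gamma L\tau\le\frac16$, we get

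$$\|x_t-z_t\|\le\gamma R+\tfrac16\max_{0\le j<t}\|x_j-z_j\|\qquad(t\ge1).$$

As $x_0=z_0$, the claim follows by induction. $\square$

*Proof of Theorem 1.* Fix $t$ and put $a=\nabla f(z_t)$, $b=\bar v_t$ and $c=\nabla f(\bar x_t)$. Given the past, $\bar g_t$ has mean $b$ and variance at most $\sigma^2/K$. Smoothness and $\gamma L\le\frac12$ therefore give

$$\mathbb Ef(z_{t+1})\le\mathbb Ef(z_t)-\frac\gamma2\,\mathbb E\Big[2\langle a,b\rangle-\tfrac12|b|^2\Big]+\frac{\gamma^2L\sigma^2}{2K}.$$

Complete the square:

$$2\langle a,b\rangle-\tfrac12|b|^2=|c|^2-|b-c|^2-2|a-c|^2+\tfrac12|b+2(a-c)|^2 .$$

The vector $b-c$ is the average of $\nabla f_k(x_t^{(k)})-\nabla f_k(\bar x_t)$ over $k$. Hence Assumption 1, Eq. (1) and Lemma 3 give

$$\mathbb E|b-c|^2+2\,\mathbb E|a-c|^2\le L^2\|Px_t\|^2+2L^2\|\bar x_t-z_t\|^2\le2L^2\|x_t-z_t\|^2\le3\gamma^2L^2R^2 .$$

Together, the last three displays imply

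$$\mathbb E|\nabla f(\bar x_t)|^2\le\frac2\gamma\big(\mathbb Ef(z_t)-\mathbb Ef(z_{t+1})\big)+\frac{\gamma L\sigma^2}K+3\gamma^2L^2R^2. \tag{7}$$

Since $\frac1{12}+\frac1{36}+\frac8{54}+\frac2{27}=\frac13$, the Cauchy–Schwarz inequality applied to the four terms of $R$ gives

$$3R^2\le12\tau\sigma^2+36\tau^2\kappa^2+\frac{54\mu^2}{(1-\mu)^2}M^2+27\Lambda^2M^2 .$$

Averaging (7) over $0\le t<T$ and using $f(z_T)\ge f_*$ proves (3). $\square$

## C Proof of Corollaries 1 and 2

Both learning-rate conditions imply $\gamma\le\frac1{6L\tau}$. For VQ, $27\Lambda^2=108\,\omega\tau^2$. For TC,

$$h=\frac{q^2\big((2-\delta)^2+4\big)}{\delta^4}\ge\frac{5q^2}{\delta^4},\qquad\text{so}\qquad 27\Lambda^2=\frac{3888\,q^2p^2}{\delta^4}\le778\,hp^2 .$$

The momentum coefficient $54\mu^2/(1-\mu)^2$ vanishes for $\mu=0$ and is always at most $54/(1-\mu)^2$. In all four cases, each term of (3) is thus at most the corresponding term of (4). $\square$

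## D Proof of Proposition 1

Take $d=1$, $K=2$, $s=p=1$, $\mu=0$, exact gradients and the identity compressor. Let

$$f_1(x)=x-\frac{\cos Lx}{L},\qquad f_2(x)=-x,\qquad x_0=0,\qquad \eta=\frac1{12L}.$$

Then $f(x)=-\cos(Lx)/(2L)$ is minimized at $x_0$. The hypotheses of Corollary 1 hold with $\sigma=0$, $\kappa=\frac32$, $G=\frac12$ and $\delta=1$. Without the factor $L^2$, the bound would read $\Phi_T\le144\eta^2\kappa^2=9/(4L^2)$.

Algorithm 1 gives $x_1=(-\eta,\eta)$ and $\bar x_2=\frac\eta2\sin\frac1{12}$. Hence

$$\Phi_3=\tfrac1{12}\sin^2\!\big(\tfrac1{24}\sin\tfrac1{12}\big),$$

which is positive and independent of $L$. The bound therefore fails for large $L$. $\square$
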